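# Limits of Linear Probing Near the Optimal Similarity in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric InfoNCE loss of CLIP is minimized by the pointwise mutual information (PMI). Uesaka et al. (2025) proved that linear probes are nearly optimal under two conditions: the learned similarity is uniformly close to the PMI, and captions are independent of images within each class up to a KL divergence $\epsilon$. Pretraining, however, controls the excess loss $\mathcal E$ rather than the uniform error. We determine how much of the guarantee survives in terms of $\mathcal E$. In dimension $d$, we bound the excess cross-entropy with a factor of about $e^{d\epsilon}$ in front of $\mathcal E$. This exponent is optimal, even when all near-minimizers are available. For weighted point set embeddings with two points per image, no nontrivial bound exists. For the classification error, we find the worst-case rate in $d$, $\epsilon$ and $\mathcal E$ up to absolute constants. In high dimension, a finite ensemble of prompts attains this rate, while averaging all prompts can fail.

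## 1 Introduction

Encoders such as CLIP (Radford et al., 2021) are trained with a contrastive loss and commonly evaluated by a linear classifier on frozen features, called a linear probe. Uesaka et al. (2025, Theorem 4.4) connect these two stages. They bound the excess cross-entropy of the best probe by

$$\epsilon_1+\epsilon_2+2\Delta. \tag{1}$$

Here $\epsilon_1$ measures how well sets of captions represent the labels, $\epsilon_2$ measures the dependence between images and captions within a class, and $\Delta$ is the uniform distance from the similarity to the PMI. To make $\Delta$ small, they introduce weighted point set embedding (WPSE) and prove that it is a universal approximator.

Training does not minimize $\Delta$. It minimizes the excess InfoNCE loss $\mathcal E$, so it is natural to ask whether $\Delta$ can be replaced by $\mathcal E$. Consider the favorable case $\epsilon_1=0$, and write $\epsilon=\epsilon_2$. If $\mathcal E=0$, then (1) gives excess risk at most $\epsilon$. If $\epsilon=0$, the Jensen argument of Saunshi et al. (2019) gives at most $2\mathcal E$. These two cases suggest a bound of order $\epsilon+\mathcal E$.

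In this paper, we show that this bound is false and identify its replacement. First, we prove that $\mathcal E$ is amplified by a factor exponential in $d\epsilon$, and we find the exact constant in the exponent. Second, we show that WPSE has a good guarantee with one point per image and none with two. Last, we prove that the worst-case excess classification error subject to $\mathcal E\le\delta$ has order

$$\sqrt\delta+\epsilon+\min\left\{\epsilon\sqrt{\frac{d}{\ln(1/\delta)}},\ \left(\frac{\epsilon^2}{\ln(1/\delta)}\right)^{1/3}\right\}. \tag{2}$$

## 2 Related Work

### 2.1 Similarity classes

That the PMI minimizes InfoNCE goes back to Oord et al. (2018). After WPSE, Yoshida et al. (2026) proposed the logarithm of a kernel inner product as the similarity. Stuart and Wolf (2026) and Li et al. (2026) studied the approximation power of contrastive models. These works address how small the loss can be made. We address what a small loss implies for linear probes.

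### 2.2 From contrastive loss to downstream risk

Saunshi et al. (2019) analyzed the mean classifier under exact conditional independence. Wang et al. (2022) relaxed this assumption, using terms that depend on the variance of the learned features. Tosh et al. (2021) and HaoChen et al. (2021) obtained linear guarantees for other features or losses. Oko et al. (2025) bounded zero-shot risk by the excess InfoNCE loss. Their classifier takes a log-sum-exp over prompts and is not linear in the image feature.

On the negative side, Robinson et al. (2021) exhibited minimizers that suppress features. Saunshi et al. (2022) showed that guarantees based on the loss alone are vacuous when augmentation distributions are disjoint.

Our lower bounds concern the opposite regime. Within a class, all images have almost the same caption distribution, and the exact PMI provably gives a good probe. To our knowledge, sharp bounds in this regime were not known. Our use of Helly's theorem follows the classical proof of the centerpoint theorem (Rado, 1946). The sensitivity of convex losses to a few large features, which our examples exploit, is familiar from Long and Servedio (2010).

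## 3 Problem setup

### 3.1 Models and the excess InfoNCE loss

Let $p$ be a strictly positive distribution on $\mathcal X\times\mathcal Y$, where the sets of images and captions are finite. No bound below depends on their sizes. Write $\rho(x,y)=p(x,y)/(p(x)p(y))$, so that the PMI is $g^*=\ln\rho$.

A *model* consists of two maps $f_{\mathcal X},f_{\mathcal Y}$ into a Hilbert space $\mathcal H$. Its similarity is $g(x,y)=\langle f_{\mathcal X}(x),f_{\mathcal Y}(y)\rangle$, with the temperature absorbed in the features. We consider two classes.

- A *$d$-dimensional model* has $\mathcal H=\mathbb R^d$.
- A *WPSE* maps each input to a finite sum $\sum_i w_i k(v_i,\cdot)$ in the reproducing kernel Hilbert space of $k$. Here $k$ is the Gaussian kernel $e^{-|u-v|^2/2\sigma^2}$ or the inverse multiquadric kernel $\sigma/\sqrt{\sigma^2+|u-v|^2}$.

As in Theorems 4.4 and 5.1 of Uesaka et al., features, weights and points are unconstrained. The population loss is

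$$\mathcal L_{\rm NCE}(g)=\mathbb E_{p(x,y)}\Big[-g(x,y)+\tfrac12\ln\mathbb E_{p(y')}e^{g(x,y')}+\tfrac12\ln\mathbb E_{p(x')}e^{g(x',y)}\Big].$$

We set $\mathcal E(g)=\mathcal L_{\rm NCE}(g)-\mathcal L_{\rm NCE}(g^*)$.

### 3.2 Downstream task

A *task* is a distribution $p$ together with a partition $\mathcal Y_1,\dots,\mathcal Y_K$ of the captions. The label is the index of the part containing the caption. Write

$$\pi_c(x)=P(\mathcal Y_c\mid x),\qquad \nu_c=p(\cdot\mid\mathcal Y_c),\qquad p_{x,c}=p(\cdot\mid x,\mathcal Y_c).$$

For $\epsilon>0$, an *$\epsilon$-task* satisfies $\mathrm{KL}(\nu_c\|p_{x,c})\le\epsilon$ for all $x$ and $c$. This is the hypothesis of (1) with $\epsilon_1=0$ and $\epsilon_2=\epsilon$.

A probe has scores $h_c(x)=\langle w_c,f_{\mathcal X}(x)\rangle+b_c$, with arbitrary $w_c\in\mathcal H$ and $b_c\in\mathbb R$. Let $R_{\rm ce}$ be the infimum of the softmax cross-entropy over probes, minus its Bayes value. Define $R_{01}$ in the same way for the classification error, with ties going to the smaller index.

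## 4 Cross-entropy guarantees via the excess loss

We first give an upper bound in finite dimension. We then show that its exponent is optimal, and finally turn to weighted point sets.

### 4.1 An upper bound in finite dimension

**Theorem 4.1.** *For every $\epsilon$-task, every $d$-dimensional model and every $\eta>0$,*

$$R_{\rm ce}\le\Big(1+\frac1\eta\Big)\Big(3\epsilon+10\,e^{(1+\eta)(d+1)\epsilon}\,\mathcal E(g)\Big).$$

The proof is in Appendix B.1.

**Remark.** The bound involves neither the number of classes nor the range of the similarity. It gives the expected order $\epsilon+\mathcal E$ when $d=O(1/\epsilon)$.

### 4.2 The exponential factor is necessary

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds for any fixed $\epsilon,\gamma>0$.*

*(a) For every large $d$, there is a binary $\epsilon$-task on which some $d$-dimensional model has $\mathcal E\le e^{-(1-o(1))d\epsilon}$, and every $d$-dimensional model with $\mathcal E\le e^{-2d\epsilon/3}$ has $R_{\rm ce}\ge c_0$.*

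*(b) For every large even $d$, there is a binary $\epsilon$-task on which some $d$-dimensional model has $\mathcal E\le e^{-(1/2-o(1))d\epsilon}$, and every $d$-dimensional model with $\mathcal E\le e^{-d\epsilon/3}$ has $R_{\rm ce}\ge\ln2-\gamma$.*

*On both tasks, some two-dimensional model has $\mathcal E=O(1/d)$ and $R_{\rm ce}=o(1)$.*

The proof is in Appendix B.3.

**Remark.** By (a), no bound $C(\epsilon+e^{(1-\eta)d\epsilon}\mathcal E)$ holds with fixed $C,\eta>0$. In (b), the Bayes loss is at most $\gamma$, yet no probe improves on a fair coin by more than $\gamma$. Both statements cover every near-minimizer in dimension $d$, so better optimization does not help.

The mechanism is as follows. The KL budget lets an image make one of $n$ captions less likely by a factor of about $e^{-n\epsilon}$. InfoNCE barely penalizes a very negative similarity on that pair. If every caption has such an image, every useful combination of caption embeddings inherits an outlier. This arrangement needs about $n$ dimensions.

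### 4.3 Weighted point sets

**Theorem 4.3.** *(a) For a WPSE with one point per image and any number per caption, Theorem 4.1 holds with $d=1$.*

*(b) For all $\epsilon,\delta,\gamma>0$, there are a binary $\epsilon$-task and a WPSE on the real line, with two points per image and one per caption, such that $\mathcal E\le\delta$ and $R_{\rm ce}\ge\ln2-\gamma$.*

The proof is in Appendix B.4.

**Remark.** The universality proof of Uesaka et al. uses one point per image, so (a) applies to its construction. Part (b) shows that the guarantee does not extend to their general class, even when the output size is fixed.

## 5 The sharp rate for classification error

### 5.1 Finite prompt ensembles

Draw $m$ independent captions from each $\nu_c$. Let $w_c$ be the average of their embeddings, and set $b_c=\ln P(\mathcal Y_c)$. We call this probe the *$m$-prompt ensemble*. Its limit as $m\to\infty$ is the mean classifier used to prove (1).

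Throughout this section, $0<\epsilon\le1$, $0<\delta\le1/e$ and $S=\ln(1/\delta)$.

**Theorem 5.1.** *Consider any $\epsilon$-task and any model with $\mathcal E\le\delta$. For $m=\lceil(S^2/\epsilon)^{1/3}\rceil$, the $m$-prompt ensemble has expected excess classification error at most*

$$12\sqrt\delta+5\epsilon+6(\epsilon^2/S)^{1/3}.$$

The proof is in Appendix C.1.

### 5.2 Matching bounds in every dimension

**Theorem 5.2.** *Let $d\ge2$. The supremum of $R_{01}$ over $\epsilon$-tasks and $d$-dimensional models with $\mathcal E\le\delta$ lies between two positive absolute multiples of (2). For WPSE with at most $M$ points per input, where $M\ge4$, the same holds with $d=\infty$. The lower bounds use binary tasks.*

The proof is in Appendices C.2 and C.3.

**Remark.** For WPSE, the error approaches its limiting order $\epsilon$ only logarithmically in $\delta$. Reaching that order requires $\delta\le e^{-\Omega(1/\epsilon)}$.

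The finite ensemble size also matters. For $\delta=\epsilon^2\to0$, Theorem 5.1 gives excess error $O(\epsilon^{2/3})$. The mean classifier can have excess error at least $1/4$ (Appendix C.3).

## 6 Conclusion

We determined how far the linear-probe guarantee of Uesaka et al. extends from uniform approximation to the training objective. For cross-entropy, the price is exponential in $d\epsilon$, and it is unbounded for two-point embeddings. For classification error, (2) is the sharp rate.

These are worst-case statements about population losses, and the hard tasks depend on the parameters. The upper bounds also cover normalized encoders. The lower bounds use unconstrained features, and we have not determined the sharp rates under weight clipping or a fixed temperature.

## A Preliminaries

Let $\psi(z)=e^z-1-z$, which is convex and nonnegative. Given a model, define

$$Z(x)=\mathbb E_{p(y)}e^{g(x,y)},\qquad q(y\mid x)=\frac{p(y)e^{g(x,y)}}{Z(x)},\qquad t(x,y)=\ln\frac{q(y\mid x)}{p(y\mid x)}.$$

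The excess loss is the average of $\mathbb E_x\mathrm{KL}(p(\cdot\mid x)\|q(\cdot\mid x))=\mathbb E_p\psi(t)$ and the analogous term with $x$ and $y$ exchanged. The first term also equals

$$\mathbb E_p[g^*-g]+\mathbb E_x\ln\mathbb E_{p(y|x)}e^{g-g^*},$$

and similarly for the second. Both terms are nonnegative, and $\ln v\le v-1$. Hence

$$\mathbb E_p\psi(t)\le2\mathcal E(g),\qquad \mathcal E(g)\le\mathbb E_p\psi(g-g^*). \tag{3}$$

For $y\in\mathcal Y_c$, let $s(x,y)=\ln(p_{x,c}(y)/\nu_c(y))$ and $u=s+t$. On an $\epsilon$-task, $\mathbb E_{\nu_c}e^s=1$ and $\mathbb E_{\nu_c}\psi(s)\le\epsilon$. Define

$$\kappa(x,c)=\mathbb E_{\nu_c}[e^s\psi(t)],\qquad \omega(x,c)=\mathbb E_{\nu_c}[e^s|e^t-1|].$$

Expectations over $(x,c)$ use the law $p(x)\pi_c(x)$. By (3) and Pinsker's inequality,

$$\mathbb E\kappa\le2\mathcal E,\qquad\mathbb E\omega\le2\sqrt{\mathcal E}. \tag{4}$$

For a probe with $b_c=\ln P(\mathcal Y_c)$, define its score error by

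$$z_c(x)=h_c(x)-\ln Z(x)-\ln\pi_c(x).$$

On $\mathcal Y_c$ we have $g+\ln P(\mathcal Y_c)=\ln Z+\ln\pi_c+u$. Therefore, for any distribution $\mu$ on $\mathcal Y_c$,

$$w_c=\mathbb E_\mu f_{\mathcal Y}\quad\Longrightarrow\quad z_c(x)=\mathbb E_\mu u(x,\cdot). \tag{5}$$

**Lemma A.1.** *Such a probe has excess cross-entropy at most $\mathbb E\psi(z_c(x))$ and excess classification error at most $\mathbb E|e^{z_c(x)}-1|$.*

*Proof.* At $x$, the excess cross-entropy is

$$-\sum_c\pi_cz_c+\ln\sum_c\pi_ce^{z_c}\le\sum_c\pi_c\psi(z_c).$$

Suppose the probe predicts $j$ and the Bayes label is $i\ne j$. Then $\pi_ie^{z_i}\le\pi_je^{z_j}$, so $\pi_i-\pi_j\le\pi_i(1-e^{z_i})+\pi_j(e^{z_j}-1)$. ∎

**Lemma A.2.** *For $a>0$, let $G_{x,c}=\{y\in\mathcal Y_c:s(x,y)\ge-1-a\}$. On an $\epsilon$-task,*

$$\nu_c(G_{x,c})\ge1-\epsilon/a,\qquad \mathbb E_{\nu_c}[\psi(u)\mathbf 1_{G_{x,c}}]\le3\epsilon+5e^a\kappa(x,c).$$

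*Proof.* Outside $G_{x,c}$ we have $\psi(s)>a$, so Markov's inequality gives the first claim. For the second, we use the identity

$$\psi(u)=(e^{u/2}-1)^2+2\psi(u/2). \tag{6}$$

Convexity gives $2\psi(u/2)\le\psi(s)+\psi(t)$. Applying (6) to $s$ and $t$ gives

$$(e^{u/2}-1)^2\le2(e^{s/2}-1)^2+2e^s(e^{t/2}-1)^2\le2\psi(s)+2e^s\psi(t).$$

Thus $\psi(u)\le3\psi(s)+(1+2e^s)\psi(t)$. On $G_{x,c}$ we have $1+2e^s\le5e^ae^s$. ∎

Helly's theorem (Helly, 1923) states that finitely many convex sets in $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ sets does.

**Lemma A.3.** *Consider an $\epsilon$-task and a $d$-dimensional model, and suppose $\beta=(d+1)\epsilon/a<1$. There is a probe such that, for all $x$ and $c$,*

$$z_c(x)\in\operatorname{conv}\big\{\mathbb E_{\nu_c}[u(x,\cdot)\mid\Omega]:\ \Omega\subseteq G_{x,c},\ \nu_c(\Omega)\ge1-\beta\big\}.$$

*For a WPSE with one point per image, this holds with $d=1$.*

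*Proof.* Fix $c$. Each image imposes a convex constraint on $w_c$. Given at most $d+1$ images, let $\Omega$ be the intersection of their sets $G_{x,c}$. Lemma A.2 gives $\nu_c(\Omega)\ge1-\beta$. By (5), the vector $\mathbb E_{\nu_c}[f_{\mathcal Y}\mid\Omega]$ satisfies all their constraints. Helly's theorem gives the first claim.

For a one-point WPSE, the constraints of the images located at $v$ involve only the real number $w_c(v)$. The same argument in $\mathbb R$ gives a suitable value at each location. The kernel is strictly positive definite, so some $w_c\in\mathcal H$ takes all these values. ∎

**Lemma A.4.** *For every $n$, there are single weighted points $\phi_{c,i},\phi'_{c,j}\in\mathcal H$ on the real line, for $c\in\{1,2\}$ and $i,j\in[n]$, such that all inner products $\langle\phi_{c,i},\phi'_{c',j}\rangle$ are arbitrarily close to $\mathbf 1[c=c',\ j\le i]$.*

*Proof.* First consider one value of $c$, and let $N\to\infty$.

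For the Gaussian kernel, put $a_i=N^{-2i}$ and $b_j=N^{2j-1}$. Use locations $\sigma a_i$ and $-\sigma b_j$, with weights $e^{a_i^2/2}$ and $e^{b_j^2/2}$. The inner product is $\exp(-N^{2(j-i)-1})\to\mathbf 1[j\le i]$.

For the inverse multiquadric kernel, use locations $N^{2(n-i)+1}$ and $N^{2(n-j)+2}$, with weights $1$ and $N^{2(n-j)+2}/\sigma$. The limit is the same.

For the second value of $c$, translate a copy of this configuration sufficiently far away. ∎

We use the convention $\phi_{c,0}=\phi'_{c,0}=0$.

We specify each example by its marginals and a positive function $\rho$ whose row and column averages equal one. The task condition is then checked using

$$\mathrm{KL}(\nu_c\|p_{x,c})=\ln\mathbb E_{\nu_c}\rho(x,\cdot)-\mathbb E_{\nu_c}\ln\rho(x,\cdot). \tag{7}$$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Take $a=(1+\eta)(d+1)\epsilon$, so that $1/(1-\beta)=1+1/\eta$. By convexity and Lemma A.2, the probe of Lemma A.3 satisfies

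$$\psi(z_c(x))\le\frac{3\epsilon+5e^a\kappa(x,c)}{1-\beta}.$$

Lemma A.1 and (4) finish the proof. ∎

### B.2 The basic example

Fix $\epsilon>0$, $\theta\in(0,1/4]$, and either $J=\{1\}$ or $J=\{1,2\}$. Let $n\to\infty$, and allow implied constants to depend on $\epsilon$ and $\theta$. Set

$$H=\epsilon n-\sqrt n,\qquad T=n\ln n,\qquad r=\frac{n-e^{-H}}{n-1}.$$

Class $c\in\{1,2\}$ has captions $(c,j)$ for $j\in[n]$, each of mass $1/(2n)$. The images are:

- $x_1$ and $x_2$, each of mass $(1-\theta)/2$;
- $x_0$, $x_+$ and $x_-$, each of mass $\theta/4$;
- $x_{c,i}$ for $c\in J$ and $i\in[n]$, sharing mass $\theta/4$ equally.

Define label probabilities $\bar\pi$ by $\bar\pi_c(x_c)=1-\theta$, and by $\bar\pi=(1/2,1/2)$ on all other images. Put $\rho(x,(c,j))=2\bar\pi_c(x)$, except that

$$\rho(x_{c,i},(c,i))=e^{-H},\qquad\rho(x_{c,i},(c,j))=r\quad(j\ne i).$$

All row and column averages equal one, and the posterior is $\bar\pi$. Each divergence (7) is at most $H/n$. We call the pairs $(x_{c,i},(c,i))$ *exceptional*. Their total probability is at most $e^{-H}$.

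**Lemma B.1.** *Consider a binary task with these image masses and with posterior $\bar\pi+o(1)$. Let $F=h_1-h_2$ be the score difference of a classifier with cross-entropy at most $\ln2$. Then $\|F\|_\infty=O(n)$.*

*Suppose also that, for some $b,B_1,B_2$ and some $\Lambda\ge\ln n-1$, the following hold up to $o(1)$:*

$$F(x_l)=b+\sum_cB_c\ln(2\bar\pi_c(x_l))\quad(l=0,1,2),\qquad \frac1n\sum_iF(x_{c,i})=b-\Lambda B_c\quad(c\in J). \tag{8}$$

*If $J=\{1\}$ and $\theta=1/4$, the excess cross-entropy is at least an absolute constant $c_0>0$ for large $n$. If $J=\{1,2\}$, it is at least $(1-2\theta)\ln2-\mathrm{Ent}(\theta)-o(1)$, where $\mathrm{Ent}$ is the binary entropy.*

*Proof.* Both labels have probability at least $\theta/2$ at every image, so the loss is at least $(\theta/2)\mathbb E|F|$. Hence $\mathbb E|F|=O(1)$ and $\|F\|_\infty=O(n)$. All left sides in (8) are therefore $O(1)$. The equation at $x_0$ gives $b=O(1)$, and then $B_c=o(1)$ for $c\in J$.

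In the first case, $(F(x_0),F(x_1),F(x_2))$ is within $o(1)$ of the plane spanned by $(1,1,1)$ and $(0,\ln\frac12,\ln\frac32)$. The Bayes score differences tend to $(0,\ln3,-\ln3)$, which is not in this plane. Thus $F$ misses its Bayes value by an absolute constant at an image of mass at least $1/16$. This gives $c_0$.

In the second case, $F(x_1)$ and $F(x_2)$ both equal $b+o(1)$. These two images contribute at least $(1-\theta)\ln2-o(1)$ to the loss. The Bayes loss is at most $\mathrm{Ent}(\theta)+\theta\ln2+o(1)$. ∎

### B.3 Proof of Theorem 4.2

We construct a space of bad features. We then add captions that force every near-minimizer to learn this space.

**The feature space.** For each caption, define a function on images by

$$v_{c,j}=\ln\rho(\cdot,(c,j))-T\mathbf 1_{x_{c,j}},$$

omitting the last term if $c\notin J$. Let $V$ be the set of distinct functions obtained, and let $\mathcal B=V\cup\{\mathbf 1_{x_+},\mathbf 1_{x_-}\}$. Put $d=|\mathcal B|$. Thus $d=n+3$ if $J=\{1\}$, and $d=2n+2$ if $J=\{1,2\}$.

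Consider $F=b+\sum_{v\in\mathcal B}\beta_vv$. Let $B_c$ be the sum of the coefficients of the functions from class $c$. For $c\in J$,

$$F(x_{c,i})=b+B_c\ln r-(T+H+\ln r)\beta_{v_{c,i}}. \tag{9}$$

Hence (8) holds exactly, with $\Lambda=(T+H+\ln r)/n-\ln r\ge\ln n-1$.

Moreover, every coefficient is $O(\|F\|_\infty)$. The values at $x_0$ and $x_\pm$ determine $b$ and the coefficients of $\mathbf 1_{x_\pm}$. The values at $x_1,x_2$ determine $B_1,B_2$, because $\ln^2(2\theta)\ne\ln^2(2-2\theta)$. Equation (9) determines the remaining coefficients.

**The added captions.** For $v\in V$, subtract a multiple of $\mathbf 1_{x_+}+\mathbf 1_{x_-}$ to obtain a function $\tilde v$ with mean zero. Then $\|\tilde v\|_\infty=O(T)$. Put $\lambda=e^{-H/4}$ and $\chi=(\mathbf 1_{x_+}-\mathbf 1_{x_-})/2$.

Add captions to class 1 whose columns of $\rho$ are

$$1\pm\lambda\tilde v\quad(v\in V),\qquad1\pm\chi,\qquad1.$$

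They share mass $1/n$ equally, and the old caption masses are multiplied by $1-1/n$. Row and column averages remain one. For large $n$, the new entries lie in $[1/2,3/2]$. The posterior is therefore $\bar\pi+O(1/n)$, and (7) is at most $H/n+O(1/n)\le\epsilon$.

**A model with small loss.** Define $g_0$ by the columns $v_{c,j}$ on the old captions. On the new captions, use $\pm\lambda\tilde v$, $\ln(1\pm\chi)$ and $0$, respectively. All columns lie in the span of $\mathcal B$, so $g_0$ is realized in dimension $d$. By (3),

$$\mathcal E(g_0)\le Te^{-H}+O(\lambda^4T^4)\le n^{O(1)}e^{-H}.$$

This proves the existence claims in (a) and (b).

**All near-minimizers.** Let a $d$-dimensional model satisfy $\mathcal E(g)\le e^{-2H/3}$. The hypotheses of both (a) and (b) imply this.

Every pair involving a new caption has probability at least $n^{-O(1)}$. By (3), $|t|\le n^{O(1)}e^{-H/3}$ on these pairs. Let $y_0$ be the new caption with column $1$. Since $t=g-g^*-\ln Z$, every new caption $y$ satisfies

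$$\|g(\cdot,y)-g(\cdot,y_0)-\ln\rho(\cdot,y)\|_\infty\le n^{O(1)}e^{-H/3}.$$

Each difference $g(\cdot,y)-g(\cdot,y_0)$ is a linear function of $f_{\mathcal X}$. The indicators $\mathbf 1_{x_\pm}$ are fixed linear combinations of $\ln(1+\chi)$ and $\ln(1-\chi)$. Also, $\lambda^{-1}\ln(1+\lambda\tilde v)=\tilde v+O(\lambda T^2)$. Consequently, for every $v\in\mathcal B$ there is a linear function $v'$ of $f_{\mathcal X}$ with

$$\|v'-v\|_\infty\le n^{O(1)}e^{-H/12}.$$

For $F=b+\sum\beta_vv$, put $F'=b+\sum\beta_vv'$. The coefficient bound gives

$$\|F'-F\|_\infty\le n^{O(1)}e^{-H/12}\|F\|_\infty. \tag{10}$$

For large $n$, the constant $1$ and the $d$ functions $v'$ are therefore linearly independent. The affine functions of $f_{\mathcal X}$ form a space of dimension at most $d+1$. Hence the score difference of every probe has the form $F'$.

The zero probe has loss $\ln2$, so it suffices to consider probes with loss at most $\ln2$. For these, Lemma B.1 gives $\|F'\|_\infty=O(n)$. Then (10) gives $\|F'-F\|_\infty=o(1)$, uniformly over the probes. Thus $F'$ satisfies (8) up to $o(1)$.

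Lemma B.1 now proves (a), with $J=\{1\}$ and $\theta=1/4$. It proves (b) with $J=\{1,2\}$ and $\theta$ sufficiently small in terms of $\gamma$.

**The two-dimensional model.** Use the similarity $\ln(2\bar\pi_c(x))$ on old captions of class $c$, and $0$ on new captions. In the second bound of (3), the exceptional pairs contribute $O(1/n)$, as do the new captions. The remaining pairs contribute $O(1/n^2)$. The probe with scores $\ln(2\bar\pi_c(x))$ has excess loss $o(1)$. ∎

### B.4 Proof of Theorem 4.3

Part (a) follows from Appendix B.1 and the last claim of Lemma A.3.

For (b), use the task of Appendix B.2 with $J=\{1,2\}$, without added captions. With the points of Lemma A.4, set

$$f_{\mathcal Y}(c,j)=\phi'_{c,j},\qquad f_{\mathcal X}(x_{c,i})=-T(\phi_{c,i}-\phi_{c,i-1}).$$

For the other images, set $f_{\mathcal X}(x)=\sum_c\ln(2\bar\pi_c(x))\phi_{c,n}$.

The similarity at $(x,(c,j))$ is arbitrarily close to $\ln(2\bar\pi_c(x))-T\mathbf 1[x=x_{c,j}]$. By (3), we can therefore arrange that $\mathcal E\le Te^{-H}+\ln r+1/n$, which tends to zero.

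Every score difference $F=\langle w,f_{\mathcal X}\rangle+b$ satisfies (8) exactly, with $B_c=\langle w,\phi_{c,n}\rangle$ and $\Lambda=T/n$. Indeed, the sum over $i$ telescopes. Apply Lemma B.1, choosing first $\theta$ small and then $n$ large. ∎

## C Proofs for Section 5

Fix $(x,c)$. For a distribution $\mu$ on $\mathcal Y_c$ and $z=\mathbb E_\mu u$, we claim that

$$|e^z-1|\le|\mathbb E_\mu(e^s-1)|+\mathbb E_\mu[e^s|e^t-1|]+\min\{1,\mathbb E_\mu\psi(u)\}. \tag{11}$$

The first two terms bound $|A|$, where $A=\mathbb E_\mu e^u-1$. If $z\ge0$, Jensen's inequality gives $e^z-1\le A$. If $z<0$, then $1-e^z\le\min\{1,-z\}$ and $-z=\mathbb E_\mu\psi(u)-A$. This proves (11).

Put $\xi=e^{s/2}-1$. Then $e^s-1=2\xi+\xi^2$ has mean zero under $\nu_c$, and (6) gives $\mathbb E_{\nu_c}\xi^2\le\epsilon$. Below we take $a=S/2$, so that $e^a\delta=\sqrt\delta$.

### C.1 Proof of Theorem 5.1

Let $\mu$ be the empirical distribution of the $m$ prompts. We bound the expectations of the three terms in (11).

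Centering $2\xi$ and $\xi^2$ separately bounds the first by $2\sqrt{\epsilon/m}+2\epsilon$. The second has expectation $\omega(x,c)$.

For the third, the probability that some prompt lies outside $G_{x,c}$ is at most $m\epsilon/a$. By Lemma A.2, its expectation is thus at most $m\epsilon/a+3\epsilon+5e^a\kappa(x,c)$.

By (4), (5) and Lemma A.1, the expected excess error is at most

$$12\sqrt\delta+5\epsilon+2\sqrt{\epsilon/m}+2m\epsilon/S.$$

The result follows from $(S^2/\epsilon)^{1/3}\le m\le2(S^2/\epsilon)^{1/3}$. ∎

### C.2 Upper bound in Theorem 5.2

By Theorem 5.1, it remains to prove $R_{01}=O(\sqrt\delta+\epsilon+\epsilon\sqrt{d/S})$. Let $\beta=2(d+1)\epsilon/S$, so that $\epsilon\sqrt{d/S}$ has order $\sqrt{\epsilon\beta}$.

If $\beta>1/2$, then $(\epsilon^2/S)^{1/3}\le\sqrt\epsilon\le\sqrt{2\epsilon\beta}$, and Theorem 5.1 suffices.

Otherwise, let $\mu=\nu_c(\cdot\mid\Omega)$, with $\Omega$ as in Lemma A.3. Since $e^s-1$ has mean zero, Cauchy–Schwarz gives

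$$|\mathbb E_\mu(e^s-1)|\le2\,\mathbb E_{\nu_c}\big[(2|\xi|+\xi^2)\mathbf 1_{\mathcal Y_c\setminus\Omega}\big]\le4\sqrt{\epsilon\beta}+2\epsilon.$$

Hence (11) and Lemma A.2 give

$$|e^z-1|\le4\sqrt{\epsilon\beta}+8\epsilon+2\omega(x,c)+10e^a\kappa(x,c).$$

The solutions $z$ of this inequality form an interval. The inequality therefore also holds for the probe of Lemma A.3. By Lemma A.1 and (4), $R_{01}\le4\sqrt{\epsilon\beta}+8\epsilon+24\sqrt\delta$. ∎

### C.3 Lower bound in Theorem 5.2

We give one example for each term of (2). The first two have dimension at most two. They are also WPSEs with the same probes, because two distinct kernel points span a plane.

**The term $\sqrt\delta$.** Take two equally likely images and one caption per class, with $p(y=x\mid x)=(1+\sqrt\delta)/2$. The zero model has $\mathcal E=I(X;Y)\le\delta$, by the $\chi^2$ bound on KL divergence. Its probes are constant, so $R_{01}=\sqrt\delta/2$.

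**The term $\epsilon$.** Let $\mathcal X=\mathcal Y=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$ and $\mathcal Y_c=\{\pm e_c\}$. Take $p(x,y)\propto e^{\lambda\langle x,y\rangle}$, where $\cosh\lambda=e^\epsilon$. By (7), this is an $\epsilon$-task.

The features $x$ and $\lambda y$ give $\mathcal E=0$. The Bayes label of $\pm e_c$ is $c$, and the two posterior probabilities differ by $\tanh(\epsilon/2)$. Every affine rule errs on at least one of the four images. Thus $R_{01}\ge\frac14\tanh(\epsilon/2)$.

**The last term.** Set

$$H=12S,\qquad n=\big\lfloor\min\{d/2,(H/\epsilon^2)^{1/3}\}\big\rfloor.$$

The last term of (2) has order $\epsilon\sqrt{n/H}$, which is at most $1/n$. If $n<H$ or $n>e^{S/2}$, one of the first two examples already suffices. Assume therefore that $H\le n\le e^{S/2}$, and put

$$\zeta=\frac{n\epsilon}H<1,\qquad\alpha=\frac12\sqrt{\frac Hn}\le\frac12,\qquad T=e^{H/2},\qquad r=\frac{n-e^{-H}}{n-1}.$$

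*The task.* Class $c\in\{1,2\}$ has one common caption $(c,0)$ of mass $(1-\zeta)/2$. It also has $n$ rare captions $(c,j)$, each of mass $\zeta/(2n)$. The images $x_1,x_2$ have mass $1/4$ each, and the images $x_{c,i}$ have mass $1/(4n)$ each. Define $\rho$ as follows.

- At $x_c$, it is $1$ on common captions, $1+\alpha$ on rare captions of class $c$, and $1-\alpha$ on the other rare captions.
- At $x_{c,i}$, it is $\frac32$ on $(c,0)$, $\frac32e^{-H}$ on $(c,i)$, and $\frac32r$ on the remaining captions of class $c$. It is $\frac12$ on the other class.

Row and column averages equal one. The divergence (7) is at most $\zeta\alpha^2=\epsilon/4$ at $x_c$, and at most $\zeta H/n=\epsilon$ at $x_{c,i}$.

Both $x_c$ and $x_{c,i}$ have Bayes label $c$. The posterior gaps are $\alpha\zeta$ and $1/2$, respectively. Misclassifying any one image therefore costs at least

$$\min\Big\{\frac{\alpha\zeta}4,\frac1{8n}\Big\}=\frac\epsilon8\sqrt{\frac nH}. \tag{12}$$

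*The model.* Map the images $x_{c,i}$ to the standard basis of $\mathbb R^{2n}\subseteq\mathbb R^d$. Choose the caption features so that

$$g(x_{c,i},\cdot)=g^*(x_{c,i},\cdot)-T\mathbf 1_{(c,i)}.$$

Let $\bar f_c=\frac1n\sum_if_{\mathcal X}(x_{c,i})$ and $\lambda_\pm=\frac nT|\ln(1\pm\alpha)|$. Define

$$f_{\mathcal X}(x_1)=-\lambda_+\bar f_1+\lambda_-\bar f_2,\qquad f_{\mathcal X}(x_2)=\lambda_-\bar f_1-\lambda_+\bar f_2. \tag{13}$$

Since $n\ge H\ge12$, the average of $g^*(x_{c,i},y)$ over $i$ lies in $[-1,1]$ for every $y$. Thus $\langle\bar f_c,f_{\mathcal Y}(y)\rangle$ is within $1$ of $-T/n$ on rare captions of class $c$, and within $1$ of zero elsewhere.

It follows that $|g-g^*|\le\lambda_++\lambda_-\le2n/T\le1$ on the rows $x_1$ and $x_2$. Using (3) and $\psi(z)\le z^2$ for $|z|\le1$, we obtain

$$\mathcal E(g)\le Te^{-H}+4n^2/T^2\le e^{-6S}+4e^{-11S}<\delta.$$

*Every probe errs.* By (13),

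$$f_{\mathcal X}(x_1)-f_{\mathcal X}(x_2)=-(\lambda_++\lambda_-)(\bar f_1-\bar f_2).$$

Suppose a probe classifies all $x_{c,i}$ correctly. Its score difference $h_1-h_2$ is then larger at $\bar f_1$ than at $\bar f_2$. It is consequently smaller at $x_1$ than at $x_2$, so one of these two images is misclassified. Hence $R_{01}$ is at least (12).

*Realization by point sets.* We can write $g(x_{c,i},\cdot)=\ell_c-T'\mathbf 1_{(c,i)}$, where $T'=T+H+\ln r$ and $\ell_c$ does not depend on $i$. Add two unit-weight points $\phi^0_1,\phi^0_2$, far from each other and from the points of Lemma A.4. Set

$$f_{\mathcal X}(x_{c,i})=\phi^0_c-T'(\phi_{c,i}-\phi_{c,i-1}),\qquad f_{\mathcal Y}(y)=\ell_1(y)\phi^0_1+\ell_2(y)\phi^0_2+\phi'_y.$$

Then $\bar f_c=\phi_c^0-(T'/n)\phi_{c,n}$, so (13) uses four points. The resulting similarity is arbitrarily close to $g$, which preserves $\mathcal E<\delta$. Relation (13) holds exactly, so the lower bound (12) is unchanged. ∎

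Finally, we verify the remark after Theorem 5.2. Take $d=\infty$, $\delta=\epsilon^2$ and $\epsilon$ small. Then $H\le n\le e^{S/2}$, so the last example applies. At $x_{c,i}$, the mean classifier's score for class $c$ minus its other score is at most $\ln3-\epsilon T/H<0$. It misclassifies all these images, and its excess error is at least $1/4$.
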